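\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tw}{tw}

\title{Matrix completion patterns of bounded singularity degree\\ are nearly chordal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the graph of specified entries governs the singularity degree of Euclidean distance and positive semidefinite matrix completion. On a chordal graph one step of facial reduction always suffices. We prove an approximate converse for any number of steps. If every feasible instance on a graph $G$ has singularity degree at most $k$, then $G$ has a tree decomposition in which each bag is a union of $2^{O(k^4)}$ cliques. The same holds if every feasible instance has a H\"older error bound with exponent $2^{-k}$. The graph is arbitrary, and the hypothesis ranges over all feasible data, degenerate data included. The main step is a new theorem on unavoidable induced minors. As applications, the worst-case singularity degree tends to infinity with the treewidth on Laman graphs and planar graphs, and with the side of the square on sensor networks that cover a square.
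\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be a finite simple graph. We are concerned with two conic systems of the form
\begin{equation}\label{eq:F}
\cF=\{X\in\cK:\ \cM(X)=b\}.
\end{equation}
In \emph{positive semidefinite (PSD) completion}, $\cK$ is the cone of PSD matrices indexed by $V$, and $\cM(X)$ lists the diagonal of $X$ and the entries $X_{uv}$, $uv\in E$. In \emph{Euclidean distance matrix (EDM) completion}, $\cK$ is the cone of centered Gram matrices, and $\cM(X)$ lists the squared lengths $X_{uu}+X_{vv}-2X_{uv}$, $uv\in E$. An \emph{instance on $G$} is a vector $b\in\cM(\cK)$, so instances are always feasible.

The \emph{singularity degree} of an instance is the least number of facial reduction steps after which \eqref{eq:F} is strictly feasible. Wang and Wolkowicz \cite[Corollary 3.8]{WW} proved that it equals the number of steps needed to expose the minimal face of $b$ in the image cone $\cM(\cK)$. Its maximum $\sd(G)$ over all instances therefore measures how far this cone is from being facially exposed. They drew attention to how little is known about the dependence on the graph, and studied it for generic frameworks. For arbitrary data the first case is understood.

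\begin{theorem}[{\cite{DPW}, \cite[Theorem 4.5]{Tan}}]\label{thm:chordal}
If $G$ is chordal, then $\sd(G)\le1$ for both problems. If $\sd(G)\le 1$ for PSD completion, then $G$ is chordal.
\end{theorem}

A graph is chordal exactly when it has a tree decomposition whose bags are cliques. We show that any bound on the singularity degree forces the same kind of structure.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma$ such that the following holds, for either completion problem, with $f(k)=2^{\gamma(k+2)^4}$. Let $G$ be a graph and $k\ge0$ an integer. Suppose that every instance on $G$ has singularity degree at most $k$, or more generally that every instance has an error bound \eqref{eq:holder} with exponent $2^{-k}$. Then $G$ has a tree decomposition in which every bag is a union of at most $f(k)$ cliques of $G$.
\end{theorem}

Thus a pattern can be well conditioned for all data only if it is assembled along a tree from pieces, each covered by a few fully specified blocks. The cliques may be arbitrarily large. The condition is necessary but not sufficient, since $\sd$ is unbounded on graphs of treewidth three \cite{Tan}.

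The difficulty is that every edge of $G$ is a constraint. A bad subgraph or minor proves nothing, because further edges can restore good conditioning, as they do in a complete graph. In Section~\ref{sec:cascade} we construct bad instances that tolerate many further edges. In Section~\ref{sec:graph} we show that they are tolerant enough to be unavoidable.

\section{Background: completion problems and tree decompositions}
We first fix terminology and then review earlier work.

\subsection{Notation}
For $U\subseteq V$, let $N[U]$ consist of $U$ and its neighbors, let $N(U)=N[U]\setminus U$, and let $\alpha(U)$ be the size of a largest independent subset of $U$. Note that $\alpha(U\cup U')\le\alpha(U)+\alpha(U')$. A set is \emph{connected} if it is nonempty and induces a connected graph. Two sets are \emph{anticomplete} if they are disjoint and no edge joins them. We write $\omega(G)$ for the clique number.

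An \emph{induced minor} of $G$ is obtained by choosing disjoint connected \emph{branch sets}, contracting each to a vertex, and deleting all other vertices. No edge between branch sets may be discarded.

A \emph{tree decomposition} assigns a \emph{bag} of vertices to each node of a tree, so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The \emph{treewidth} $\tw(G)$ is the least $w$ for which all bags can have size at most $w+1$. The \emph{tree-independence number} \cite{DMS2,Yol} is the least $a$ for which all bags $B$ can satisfy $\alpha(B)\le a$.

We treat the two completion problems together. Let $L_0=\{z\in\R^V:\sum_v z_v=0\}$. Put $L=\R^V$ for PSD completion and $L=L_0$ for EDM completion. In both cases $\cK$ is the cone of PSD bilinear forms on $L$. Let $\cN(G)$ be the space of symmetric matrices that vanish on the diagonal and on $E$. Every symmetric form on $L_0$ is the restriction of a unique symmetric matrix $D$ with zero diagonal, and its value at $(e_u-e_v,e_u-e_v)$ is $-2D_{uv}$. Hence, in both cases,
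\begin{equation}\label{eq:null}
\cM(X)=\cM(X_0)\iff X-X_0\text{ is the restriction to $L$ of some }D\in\cN(G).
\end{equation}

\subsection{Facial reduction and error bounds}
A step of facial reduction \cite{BW} replaces the current cone by its intersection with $(\cM^*y)^\perp$, where $\langle y,b\rangle=0$ and $\cM^*y$ is nonnegative on the current cone. For frameworks these steps are the successive stress matrices of Connelly and Gortler \cite{CG}.

An instance has an \emph{error bound with exponent $\rho$} if for every bounded $\mathcal B\subseteq\cK$ there is $\kappa$ with
\begin{equation}\label{eq:holder}
\operatorname{dist}(X,\cF)\le\kappa\,\|\cM(X)-b\|^{\rho}\qquad\text{for all }X\in\mathcal B.
\end{equation}

\begin{theorem}[Sturm \cite{Stu}]\label{thm:sturm}
A feasible semidefinite system of singularity degree at most $k$ has an error bound with exponent $2^{-k}$.
\end{theorem}

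The graph parameter $\sd(G)$ is due to Tanigawa \cite{Tan}; see also \cite{DW}. For PSD completion he proved that it is monotone under induced subgraphs, and that it is at most two on clique sums of chordal graphs and $K_4$-minor-free graphs. We know of no published structural consequence of $\sd(G)\le k$ for general $k$.

On the combinatorial side, large treewidth forces a large grid as an induced minor when the degrees are bounded \cite{Kor}. This fails in general, even for graphs of large girth; see the layered wheels of \cite{CFHSS,ST}. Large tree-independence number is known to force a large $K_{2,t}$ as an induced minor \cite{DMS3}. That does not help here, since $K_{2,t}$ has no $K_4$ minor. Theorem~\ref{thm:graph} below supplies the stronger conclusion that we need.

\section{Instances of large singularity degree}\label{sec:cascade}
We begin with the mechanism. Suppose that $y$ and $v$ are at distance $2$, and that $w$ is at distance $1$ from both. Then $w$ is their midpoint. If a fourth point $v'$, off their line, has prescribed distances to $v$ and $w$, then its distance to $y$ is determined. Now shorten $yv$ by $\delta$. Then $w$ leaves the line by about $\sqrt\delta$, and the distance $yv'$ can change by as much. Repeating this gives iterated square roots, as in the examples of \cite{Stu,Tan}. The next definition records what is needed to do so while all other edges keep their lengths. It is modelled on Sturm's example.

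\begin{definition}
A \emph{cascade of length $\ell$} in a graph $G'$ consists of linearly independent vectors $a_1,\dots,a_\ell$, vectors $z_1,\dots,z_{\ell-1}$, all in $\R^{V(G')}$ with coordinate sum zero, and matrices $D_2,\dots,D_\ell\in\cN(G')$, such that:
\begin{enumerate}
\item[(C1)] for all $D\in\cN(G')$ and $i<\ell$, we have $a_1^TDa_1=0$ and $a_{i+1}^TDa_{i+1}=z_i^TDa_i$;
\item[(C2)] for $2\le j\le\ell$, we have $D_ja_i=0$ whenever $i\le j-2$, the vector $D_ja_{j-1}$ is orthogonal to $a_1,\dots,a_\ell$, and $a_j^TD_ja_j>0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cascade}
Suppose that an induced minor $G'$ of $G$ has a cascade of length $\ell$. Then, for either problem, some instance on $G$ has no error bound with exponent greater than $2^{-(\ell-1)}$. Its singularity degree is at least $\ell-1$.
\end{lemma}
\begin{proof}
Choose one vertex in each branch set, and use these vertices to regard $\R^{V(G')}$ as a subspace of $\R^V$. Let $\pi:\R^V\to\R^{V(G')}$ sum the coordinates over each branch set. Then $\hat D_j=\pi^TD_j\pi$ lies in $\cN(G)$. Let $A\subseteq\ker\pi$ be spanned by the vectors $e_u-e_v$, where $uv$ is an edge inside a branch set. Write
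\[
L=A\oplus\operatorname{span}\{a_1,\dots,a_\ell\}\oplus B.
\]
Let $X_0$ be a form that is positive definite on $B$ and has the first two summands as its kernel. We take $b=\cM(X_0)$.

Let $X\in\cF$, and write $X=X_0+D$ as in \eqref{eq:null}. If $uv$ is an edge inside a branch set, then $X(e_u-e_v,e_u-e_v)=0$, so $e_u-e_v\in\ker X$. Hence $D(e_u-e_v)$ is orthogonal to $L_0$, and is a constant vector. Its $u$-coordinate is zero, so it vanishes. Thus $D$ is constant on each product of two branch sets, and its restriction to $\R^{V(G')}$ lies in $\cN(G')$. By (C1),
\[
X(a_1,a_1)=0,\qquad X(a_{i+1},a_{i+1})=X(z_i,a_i).
\]
Since $X$ is PSD, induction shows that every $a_i$ lies in $\ker X$.

We now construct approximate solutions. Let $\hat D_1$ be the form with $\hat D_1(a_1,a_1)=1$ whose kernel contains $A$, $B$ and $a_2,\dots,a_\ell$. For $\eta,\tau>0$ put
\[
\delta_1=\tau,\qquad \delta_{j+1}=\eta\sqrt{\delta_j},\qquad X_\tau=X_0+\sum_{j=1}^{\ell}\delta_j\hat D_j .
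\]
Fix $\eta$ and let $\tau\to0$, so that $\delta_j\to0$ and $\delta_j/\delta_{j+1}\to0$. The kernel of $X_\tau$ contains $A$. Consider the matrix of $X_\tau$ on the vectors $a_i/\sqrt{\delta_i}$ and a fixed basis of $B$.

By (C2), only the terms with $j\le\min(i,i')$ contribute to $X_\tau(a_i,a_{i'})$. So the first diagonal block tends to a positive diagonal matrix that does not depend on $\eta$. The second diagonal block tends to $X_0|_B$. For $x\in B$, only the terms with $j\le i+1$ contribute to $X_\tau(a_i,x)$. So the off-diagonal block tends to $\eta$ times a fixed matrix. Therefore, if $\eta$ is small enough, $X_\tau\in\cK$ for all small $\tau$.

By \eqref{eq:null}, $\|\cM(X_\tau)-b\|=O(\tau)$. On the other hand, $X(a_\ell,a_\ell)$ vanishes on $\cF$, while $X_\tau(a_\ell,a_\ell)$ has the exact order of $\delta_\ell$, that is, of $\tau^{2^{-(\ell-1)}}$. This proves the first claim, and Theorem~\ref{thm:sturm} gives the second.
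\end{proof}

In the PSD case $X_0$ has positive diagonal, so the instance can be scaled to unit diagonal as in \cite{Tan}.

Let $CP_r$ denote the complete graph on $2r$ vertices minus a perfect matching. We need one more family.

\begin{definition}
A \emph{fan chain of order $\ell$} is a graph on vertices $y,v_1,\dots,v_\ell,w_1,\dots,w_\ell$ in which
\begin{enumerate}
\item $yv_1$, all $yw_i$, all $v_iw_i$, all $v_iv_{i+1}$ and all $w_iv_{i+1}$ are edges;
\item $yv_j$ for $j\ge2$, all $w_iw_j$, and $w_iv_j$ for $j\ge i+2$ are non-edges.
\end{enumerate}
Each remaining pair may be an edge or a non-edge.
\end{definition}

\begin{proposition}\label{prop:three}
Each of the following has an induced minor with a cascade of length $\ell$: every fan chain of order $\ell$, the graph $K_{\ell+2,\ell+2}$, and the graph $CP_{2\ell}$.
\end{proposition}
\begin{proof}
We identify a vertex with its unit vector, and list the nonzero entries of $D_j$ up to symmetry. In each case linear independence of the $a_i$ is immediate. Below, $D$ is any matrix in $\cN(G')$.

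\emph{Fan chains.} Put $a_i=y+v_i-2w_i$ and $z_i=2(v_{i+1}-w_i)$. Then
\[
a_i^TDa_i=2D(y,v_i),\qquad z_i^TDa_i=2D(y,v_{i+1}).
\]
Since $yv_1$ is an edge, (C1) holds. Put
\[
D_j(y,v_j)=4,\qquad D_j(w_i,v_j)=2\quad(i\le j-2),\qquad D_j(w_{j-1},w_j)=-1.
\]
Then $D_ja_i=4v_j-4v_j=0$ for $i\le j-2$. Also $D_ja_{j-1}=4v_j+2w_j$ is orthogonal to every $a_i$, and $a_j^TD_ja_j=8$.

\emph{Complete bipartite graphs.} Choose distinct vertices $x_i,y_i$ for $1\le i\le\ell+1$, on one side for odd $i$ and on the other for even $i$. Contract one further vertex of the even side into $x_1$, so that $x_1y_1$ becomes an edge. Put $a_i=x_i+y_i-2x_{i+1}$ and $z_i=x_{i+1}-y_{i+1}$. Then $a_i^TDa_i=2D(x_i,y_i)$ and $z_i^TDa_i=2D(x_{i+1},y_{i+1})$, which gives (C1). Put
\[
D_j(x_j,y_j)=1,\qquad D_j(y_{j-1},x_{j+1})=-1,\qquad D_j(y_{j-1},y_{j+1})=1.
\]
None of these vertices occurs in $a_i$ for $i\le j-2$. The vector $D_ja_{j-1}=y_{j+1}-x_{j+1}-2y_j$ is orthogonal to every $a_i$, and $a_j^TD_ja_j=2$.

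\emph{The graph $CP_{2\ell}$.} Let the non-edges be $x_ix_i'$ and $y_iy_i'$ for $2\le i\le\ell+1$. Put
\[
a_1=x_2-y_2,\qquad a_i=x_i+x_i'-2y_i'+x_{i+1}-y_{i+1}\quad(i\ge2),\qquad z_i=2(x'_{i+1}-x_{i+1}).
\]
Then $a_1^TDa_1=0$ and $a_{i+1}^TDa_{i+1}=2D(x_{i+1},x'_{i+1})=z_i^TDa_i$. Put $D_j(x_j,x_j')=2$ and $D_j(y_j,y_j')=-1$. Again none of these vertices occurs in $a_i$ for $i\le j-2$. The vector $D_ja_{j-1}=2x_j'+y_j'$ is orthogonal to every $a_i$, and $a_j^TD_ja_j=4$.
\end{proof}

\section{Bounding the tree-independence number}\label{sec:graph}
This section is combinatorial. Its goal is the following.

\begin{theorem}\label{thm:graph}
Let $\ell\ge2$. If neither $K_{\ell+2,\ell+2}$ nor any fan chain of order $\ell$ is an induced minor of $G$, then the tree-independence number of $G$ is at most $2^{O(\ell^3)}$.
\end{theorem}

We fix the following constants, and their roles will appear as they are used:
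\begin{align*}
t&=\ell+2, & q&=\ell^2+1, & s&=t(q+4),\\
\eps&=1/(4t\,4^s), & \lambda&=\eps^{-3}, & \Lambda&=2^s(\lambda+t),\\
p&=(q+1)(2^s+q), & c&=sp+t2^s, & c'&=(2^s+s)c,\\
c''&=c+s(c+c'), & m&=2s+s(c'+c''), & \theta_1&=\Lambda c+2m,
\end{align*}
and $\theta_0=\Lambda\theta_1+s(m+1)$. All of them are at most $2^{O(s)}=2^{O(\ell^3)}$. Throughout the section, $G$ has no $K_{t,t}$ induced minor and $H$ is an induced subgraph of $G$.

\subsection{Solid sets}
The first lemma is known; see \cite{CGHLS}. We include the short argument.

\begin{lemma}\label{lem:balanced}
Let $a\ge1$ be an integer. Suppose that for every nonempty $I\subseteq V$ there is $X$ with $\alpha(X)\le a$ such that each component of $G-X$ contains at most $|I|/2$ vertices of $I$. Then the tree-independence number of $G$ is at most $5a$.
\end{lemma}
\begin{proof}
The hypothesis passes to induced subgraphs. We show by induction on $|V|$ that any $Z$ with $\alpha(Z)\le4a$ lies in a bag of a tree decomposition whose bags have $\alpha\le5a$. If $\alpha(V)\le5a$, one bag suffices. Otherwise enlarge $Z$ until it has a maximum independent subset $I$ of size $4a$, and take the corresponding $X$.

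For each component $C$ of $G-X$, at least $a$ vertices of $I$ lie outside $C\cup X$. They are anticomplete to $C$, so $\alpha(Z\cap C)\le3a$. Apply induction to $G[C\cup X]$ and the set $(Z\cap C)\cup X$. Join the resulting bags containing these sets to a new bag $Z\cup X$.
\end{proof}

\begin{definition}
A nonempty set $I\subseteq V$ is \emph{$\theta$-solid in $H$} if, for every $X\subseteq V$ with $\alpha(X)\le\theta$, some component of $H-X$ contains more than $(1-\eps)|I|$ vertices of $I$. This component is denoted $\beta_H(X)$. Given such an $I$ and $a\le\theta$, a set $U\subseteq V$ is \emph{$a$-small in $H$} if it misses $\beta_H(X)$ for some $X$ with $\alpha(X)\le a$. We call $X$ a \emph{witness}. Otherwise $U$ is \emph{$a$-large}.
\end{definition}

Any two sets $\beta_H(X)$ intersect, and $\beta_H(X)$ shrinks as $X$ grows. A single vertex is $1$-small. If $I$ is $\theta$-solid in $H$ and $a+b\le\theta$, we have three rules.
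\begin{enumerate}
\item[(R1)] The union of an $a$-small set and a $b$-small set is $(a+b)$-small.
\item[(R2)] If $F$ is $a$-small in $H$, then $I$ is $(\theta-a)$-solid in $H-F$, and a set that is $b$-small in $H-F$ is $(a+b)$-small in $H$.
\item[(R3)] If $F$ is $a$-small in $H$ and $N[F]$ is $b$-large in $H$, then $N[F]$ is $b$-large in $H-F$.
\end{enumerate}
For (R1), unite the witnesses. For (R2), let $X_F$ be a witness for $F$. Then $\beta_H(X\cup X_F)$ is a connected subset of $H-F-X$, so $\beta_{H-F}(X)$ exists and contains it. For (R3), if $\beta_{H-F}(X)$ misses $N[F]$, then it is a component of $H-X$, and so it equals $\beta_H(X)$.

We also use the following procedure. Let $S$ be connected, with $N[S]$ $a$-large and $a\ge1$; for instance, $S=\beta_H(X)$. Start at a given vertex of $S$ and add vertices of $S$ one at a time, keeping the set connected. Stop as soon as its closed neighborhood is $a$-large. We say that the resulting set $W$ is \emph{grown in $S$ to level $a$}. If $h$ is its last vertex, then $N[W\setminus\{h\}]$ is $a$-small. The set $W$ is also $a$-small, since it is a single vertex or lies in $N[W\setminus\{h\}]$.

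\begin{lemma}\label{lem:boost}
Let $I$ be nonempty. Suppose that for every $X$ with $\alpha(X)\le\lambda\theta$, some component of $H-X$ contains at least $2\eps|I|$ vertices of $I$. Then some $I'\subseteq I$ with $|I'|\ge2\eps|I|$ is $\theta$-solid in $H$.
\end{lemma}
\begin{proof}
Suppose not. Call a component \emph{heavy} if it contains at least $2\eps|I|$ vertices of $I$. Start with $X=\emptyset$. In one round, for each of the at most $1/(2\eps)$ heavy components $C$ of $H-X$, add to $X$ a set with $\alpha\le\theta$ which shows that $I\cap C$ is not $\theta$-solid. After $j$ rounds a heavy component contains at most $(1-\eps)^j|I|$ vertices of $I$. So after $\eps^{-2}$ rounds there is no heavy component, although $\alpha(X)\le\lambda\theta$. This is a contradiction.
\end{proof}

\subsection{Avoiding neighborhoods}
Deleting the neighborhood of a single vertex may destroy a solid set. We show that this cannot happen for many anticomplete sets at once. Complete bipartite induced minors play a similar role, for treewidth, in the work of Chudnovsky, Hajebi and Spirkl \cite{CHS}.

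Let $W_1,\dots,W_s$ be pairwise anticomplete connected sets, disjoint from $H$. A vertex of $H$ has \emph{color} $i$ if it has a neighbor in $W_i$. The colors of a set are all the colors of its vertices. For $J\subseteq\{1,\dots,s\}$, let $H_J$ be induced by the vertices of $H$ with no color outside $J$. Let $Z$ be the set of vertices of $H$ with at least $t$ colors. Then
\begin{equation}\label{eq:Z}
\alpha(Z)<t2^s.
\end{equation}
Otherwise $t$ independent vertices of $Z$ have the same colors, and together with $t$ of the sets $W_i$ they give a $K_{t,t}$ induced minor.

\begin{lemma}\label{lem:avoid}
Let $\theta\ge1$ and let $I$ be $\Lambda\theta$-solid in $H$. Then there are $J$ with $|J|\le4t$ and $I'\subseteq I$ with $|I'|\ge2\eps|I|$ such that $I'$ is $\theta$-solid in $H_J$.
\end{lemma}
\begin{proof}
Suppose not. By Lemma~\ref{lem:boost}, for each $J$ with $|J|\le 4t$ there is $X_J$ with $\alpha(X_J)\le\lambda\theta$ such that every component of $H_J-X_J$ contains fewer than $2\eps|I|$ vertices of $I$. Let $X$ be the union of $Z$ and all the $X_J$. Then $\alpha(X)\le\Lambda\theta$, so $C=\beta_H(X)$ is defined.

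Call two vertices of $C$ \emph{related} if they lie in a connected subset of $C$ with at most $4t$ colors. Such a subset lies in one component of some $H_J-X_J$. Hence each vertex is related to fewer than $2^s\cdot2\eps|I|=|I|/(2t2^s)$ vertices of $I$. Since $|C\cap I|>|I|/2$, we can greedily choose $t2^s$ pairwise unrelated vertices of $C$. In particular, $C$ has more than $4t$ colors.

Enlarge each chosen vertex to a connected subset of $C$, one vertex at a time, until the subset has at least $t$ colors. Since $C$ misses $Z$, it then has fewer than $2t$ colors. These subsets are pairwise anticomplete, because the chosen vertices are unrelated. Some $t$ of them have the same colors. With $t$ of the sets $W_i$ they give a $K_{t,t}$ induced minor, a contradiction.
\end{proof}

The new solid set is compatible with the old one, in the following sense.
\begin{enumerate}
\item[(R4)] Let $I$ be $\theta$-solid in $H$, let $I'\subseteq I$ with $|I'|\ge2\eps|I|$, and let $\alpha(X)\le\theta$. Then every connected subset of $H-X$ containing more than half of $I'$ lies in $\beta_H(X)$.
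\end{enumerate}
Indeed, fewer than $\eps|I|$ vertices of $I$ lie outside $\beta_H(X)$.

\subsection{Building a fan chain}
We construct the branch sets in three stages: first $y$, then the $w_i$, and last the $v_i$.

\begin{lemma}\label{lem:Y}
Suppose that $G$ has a $\theta_0$-solid set. Then there are a connected set $Y$ and a set that is $\theta_1$-solid in $H=G-N[Y]$, such that
\begin{equation}\label{eq:star}
\beta_H(X)\text{ has a neighbor in }N(Y)\setminus X\quad\text{whenever }\alpha(X)\le m.
\end{equation}
\end{lemma}
\begin{proof}
Let $I$ be $\theta_0$-solid in $G$. Let $T$ consist of all vertices that occur as the last vertex of a set grown to level $m$ in $G$. Then $\alpha(T)\ge s$, since otherwise we could grow such a set in $\beta_G(T)$. Choose independent $y_1,\dots,y_s\in T$, with corresponding sets $Y_1,\dots,Y_s$. The set
\[
F=\bigcup_{i=1}^s\bigl(\{y_i\}\cup N[Y_i\setminus\{y_i\}]\bigr)
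\]
is $s(m+1)$-small, so $I$ is $\Lambda\theta_1$-solid in $G-F$. Apply Lemma~\ref{lem:avoid} to $G-F$, with $W_i=\{y_i\}$, to obtain $J$ and $I'$. Since $s>4t$, we may choose $i\notin J$. Put $Y=Y_i$. Then $(G-F)_J$ is contained in $H=G-N[Y]$, so $I'$ is $\theta_1$-solid in $H$.

Let $\alpha(X)\le m$, and define $\beta_H$ by $I'$ and $\beta_G$ by $I$. By (R4), $\beta_H(X)\subseteq\beta_G(X)$. The set $\beta_G(X)$ is connected, and it meets $N[Y]$ because $N[Y]$ is $m$-large in $G$. So the component $\beta_H(X)$ of $H-X$ has a neighbor in $N[Y]\setminus X$. This neighbor is not in $Y$, since $H$ is anticomplete to $Y$.
\end{proof}

\begin{lemma}\label{lem:W}
Suppose that $G$ has a $\theta_0$-solid set. Then there are disjoint connected sets $Y^*,W_1,\dots,W_s$ and an induced subgraph $H^*$ such that:
\begin{enumerate}
\item the $W_i$ are pairwise anticomplete, and each has a neighbor in $Y^*$;
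\item $H^*$ is disjoint from $N[Y^*]$ and from all the $W_i$;
\item some set is $\Lambda c$-solid in $H^*$, and with respect to it every $N[W_i]$ is $c$-large in $H^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $Y$, $H$ and the $\theta_1$-solid set of Lemma~\ref{lem:Y}. Small and large refer to $H$ unless stated otherwise. In each case below, $H^*$ arises from $H$ by applications of (R2) with total loss at most $m$. So the set remains $\Lambda c$-solid in $H^*$.

Let $T_1$ be the set of $u\in N(Y)$ for which $N[u]$ is $c$-large. Call a connected set $B\subseteq V\setminus Y$ a \emph{stem} if it meets $N(Y)$ and $N[B]$ is $(c+c')$-small. Let $T_2$ be the set of vertices $h$ of $H$ such that $N[h]$ is $c''$-large and $h\in N[B]$ for some stem $B$.

\emph{Case 1: $\alpha(T_1)\ge s$.} Take $s$ independent vertices of $T_1$ as the $W_i$, and put $Y^*=Y$ and $H^*=H$.

\emph{Case 2: $\alpha(T_2)\ge s$.} Take independent $h_1,\dots,h_s\in T_2$, with stems $B_1,\dots,B_s$. No $h_i$ lies in a stem, since $N[h_i]$ is $c''$-large. Put
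\[
W_i=\{h_i\},\qquad Y^*=Y\cup\bigcup_iB_i,\qquad H^*=H-\bigcup_iN[B_i].
\]
The deleted set is $s(c+c')$-small. Since $c''=c+s(c+c')$, rule (R2) shows that each $N[h_i]$ is $c$-large in $H^*$.

\emph{Case 3: $\alpha(T_1)<s$ and $\alpha(T_2)<s$.} We first find pairwise anticomplete sets $S_i$. Start with $X=T_1\cup T_2$, and do the following for $i=1,\dots,s$. By \eqref{eq:star}, choose $u_i\in N(Y)\setminus X$ with a neighbor $x_i\in\beta_H(X)$. Grow $S_i$ in $\beta_H(X)$ from $x_i$ to level $c'$, and let $h$ be its last vertex.

Since $u_i\notin T_1$, the set $N[u_i]$ is $c$-small. So $B=\{u_i\}\cup(S_i\setminus\{h\})$ is a stem, and $h\in N[B]$. Since $h\notin T_2$, the set $N[h]$ is $c''$-small. Hence $N[S_i]$ is $(c'+c'')$-small, and we add a witness for it to $X$. Throughout, $\alpha(X)\le m$. The later sets $S_j$ miss $N[S_i]$, as required.

Next we shorten the $S_i$, so that none of them cuts another off from the solid set. Put
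\[
Y^*=Y\cup\{u_1,\dots,u_s\},\qquad H^0=H-\bigcup_iN[u_i],\qquad b_i=2^{s-i}c.
\]
For $i=1,\dots,s$, grow $W_i$ in $S_i$ from $x_i$ to level $b_i$, now with respect to $H^{i-1}$, and put $H^i=H^{i-1}-W_i$. To see that this is possible, recall that each earlier $W_j$ is $b_j$-small in $H^{j-1}$. If $N[S_i]$ were $b_i$-small in $H^{i-1}$, then by (R2) it would be $(sc+b_1+\dots+b_i)$-small in $H$. But this number is at most $c'$, and $N[S_i]$ is $c'$-large.

By (R3), $N[W_i]$ is $b_i$-large in $H^i$. Since $b_i=c+\sum_{j>i}b_j$, rule (R2) shows that it is $c$-large in $H^*=H^s$.
\end{proof}

\begin{lemma}\label{lem:V}
If $G$ has a $\theta_0$-solid set, then some fan chain of order $\ell$ is an induced minor of $G$.
\end{lemma}
\begin{proof}
Take $Y^*$, the $W_i$ and $H^*$ from Lemma~\ref{lem:W}. Define colors and the set $Z$ in $H^*$ as before.

\emph{Step 1: a path with few colors.} Lemma~\ref{lem:avoid} gives $J$ with $|J|\le4t$ and a set that is $c$-solid in $H^*_J$. The sets $\beta_{H^*_J}(X)$ with $\alpha(X)\le c$ are connected and pairwise intersecting. By a standard argument \cite{RW}, some path $Q$ in $H^*_J$ meets all of them. Indeed, take a shortest path among those that meet as many as possible. An end of this path is its only vertex in some set $C$ of the family. If a set $C'$ were missed, we could extend the path inside $C$ until it reached $C'$.

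By (R4), $Q$ is $c$-large in $H^*$. It has no color in $A=\{1,\dots,s\}\setminus J$, and $|A|\ge tq$.

\emph{Step 2: disjoint paths to $Q$.} For each $i\in A$, add to $H^*-Z$ a set of $p$ new vertices, joined to all vertices of color $i$. Let $X$ be a set of fewer than $p|A|$ vertices. It misses a new vertex, added for some color $i$. By \eqref{eq:Z}, the set $X'=Z\cup(X\cap V)$ has $\alpha(X')\le c$. So $\beta_{H^*}(X')$ meets both $N[W_i]$ and $Q$, and $X$ does not separate the new vertices from $Q$.

By Menger's theorem, $H^*-Z$ therefore contains $p|A|$ disjoint paths ending in $Q$, of which $p$ start in $N(W_i)$ for each $i\in A$. We may assume that each meets $Q$ only in its last vertex. We call these paths \emph{teeth}.

\emph{Step 3: ordering the colors.} A tooth may have many colors. We select $q$ colors in $q$ rounds, shrinking $A$ as we go. In each round take any color in the current set $A$. At most $q(q+1)$ of its teeth have been used, so at least $(q+1)2^s$ remain. On each of these take the last vertex that has a color in $A$, and shorten the tooth to start there.

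For some $q+1$ of these teeth, the starting vertices have the same set $A'$ of colors in $A$. Select a color in $A'$, assign these $q+1$ shortened teeth to it, and restore the other teeth. Then replace $A$ by $A\setminus A'$. Teeth avoid $Z$, so $|A'|<t$, and all $q$ rounds can be carried out. By construction,
\begin{equation}\label{eq:order}
\text{a tooth assigned in one round has no color selected in a later round.}
\end{equation}

\emph{Step 4: ordering along $Q$.} Walk along $Q$. Stop as soon as, since the previous stop, two teeth assigned to the same color have ended. Keep these two, ignore that color from now on, and continue. At each stop every other remaining color loses at most one tooth. So each of the $q$ selected colors keeps two teeth, and the subpaths of $Q$ between their ends are disjoint.

Since $q=\ell^2+1$, the Erd\H{o}s--Szekeres theorem gives $\ell+1$ colors whose order along $Q$, in one of its two directions, is the reverse of their order of selection. Renumber their sets as $W_0,\dots,W_\ell$ in this direction. Let $P_i$ and $P_i'$ be the first and second kept tooth of $W_i$ in this direction. By \eqref{eq:order}, $W_i$ is anticomplete to $P_j\cup P_j'$ for $i<j$.

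For $1\le j\le\ell$, let $V_j$ consist of $P'_{j-1}$, $P_j$, and the part of $Q$ from the end of $P'_{j-1}$ up to, but not including, the end of $P'_j$. These sets are disjoint and connected. Edges of $Q$ join $V_j$ to $V_{j+1}$, and the teeth join $V_j$ to $W_{j-1}$ and $W_j$. Since $Q$ has no selected color, $W_i$ is anticomplete to $V_j$ for $j\ge i+2$. Every $V_j$ lies in $H^*$, so it is anticomplete to $Y^*$. Hence the branch sets
\[
y=Y^*\cup W_0,\qquad v_j=V_j,\qquad w_j=W_j\qquad(1\le j\le\ell)
\]
give a fan chain of order $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Suppose that the tree-independence number exceeds $5\lambda\theta_0$. By Lemma~\ref{lem:balanced} there is a nonempty set $I$ such that, whenever $\alpha(X)\le\lambda\theta_0$, some component of $G-X$ contains more than half of $I$. Lemma~\ref{lem:boost} gives a $\theta_0$-solid set in $G$, and Lemma~\ref{lem:V} gives a fan chain. This contradiction bounds the tree-independence number by $5\lambda\theta_0=2^{O(\ell^3)}$.
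\end{proof}

\section{Graphs of bounded singularity degree}
It remains to pass from bags with small independent sets to bags covered by few cliques. We use a theorem of Wagon, stated for the complement.

\begin{lemma}[Wagon \cite{Wag}]\label{lem:wagon}
A graph with independence number at most $a$, where $a\ge1$, and with no induced $CP_r$ is covered by at most $a^{2(r-1)}$ cliques.
\end{lemma}
\begin{proof}
For $r=1$ the graph is complete. For $r>1$, let $I$ be a maximum independent set. Each $x\in I$, together with the vertices whose only neighbor in $I$ is $x$, forms a clique; otherwise $I$ could be enlarged. Every other vertex is a common neighbor of two vertices of $I$. The common neighbors of such a pair induce a graph with no induced $CP_{r-1}$. By induction, $a+\binom a2a^{2(r-2)}\le a^{2(r-1)}$ cliques suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:sturm}, we may assume that every instance has an error bound with exponent $2^{-k}$. Put $\ell=k+2$. By Lemma~\ref{lem:cascade} and Proposition~\ref{prop:three}, no induced minor of $G$ is a fan chain of order $\ell$, or $K_{\ell+2,\ell+2}$, or $CP_{2\ell}$. Theorem~\ref{thm:graph} gives a tree decomposition whose bags have independence number at most $a=2^{O(\ell^3)}$. By Lemma~\ref{lem:wagon}, each bag is a union of at most $a^{4\ell}=2^{O(\ell^4)}$ cliques.
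\end{proof}

\subsection{Treewidth and the dimension of realizations}
\begin{corollary}\label{cor:tw}
If $\sd(G)\le k$ for either problem, then $\tw(G)+1\le f(k)\,\omega(G)$. Moreover, every EDM instance on $G$ is realized by points in a space of dimension less than $f(k)\,\omega(G)$.
\end{corollary}
\begin{proof}
Each bag in Theorem~\ref{thm:main} has at most $f(k)\,\omega(G)$ vertices. Let $w$ be the largest size of a bag. In any realization, the points of one bag fit isometrically into $\R^{w-1}$. Root the tree and place the bags there one at a time, matching each to its parent by an isometry on their common vertices.
\end{proof}

\subsection{Laman graphs and planar graphs}
A generic planar framework on a Laman graph has singularity degree zero \cite[Section 4.2]{WW}. The worst case is very different, and no choice of a few additional edges repairs it.

\begin{corollary}
Let $G$ be obtained from a Laman graph or a planar graph by adding $d$ edges. Then, for both problems,
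\[
\sd(G)\ \ge\ \Bigl(\frac1\gamma\log_2\max\Bigl\{1,\frac{\tw(G)+1}{d+4}\Bigr\}\Bigr)^{1/4}-2 .
\]
\end{corollary}
\begin{proof}
Laman graphs and planar graphs contain no $K_5$, and each added edge raises the clique number by at most one. Now apply Corollary~\ref{cor:tw}.
\end{proof}

\subsection{Sensor networks}
Theorem~\ref{thm:main} also applies when the cliques are arbitrarily large.

\begin{corollary}
Place finitely many sensors in the square $[0,R]^2$, $R\ge2$, so that every point of the square is within distance $1/4$ of a sensor. Let $G$ join the pairs of sensors at distance at most $1$. Then, for both problems, the worst case over all instances on $G$ satisfies
\[
\sd(G)\ \ge\ \bigl(\gamma^{-1}\log_2(R/2)\bigr)^{1/4}-2 .
\]
\end{corollary}
\begin{proof}
Cross the square by more than $R/2$ horizontal segments, and as many vertical ones, spaced $2$ apart. The sensors within distance $1/4$ of one segment form a connected set, which we call a row or a column. Every row meets every column. A clique meets at most one row and at most one column.

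The unions of a row and a column are connected and pairwise intersecting. By the Helly property of subtrees, every tree decomposition has a bag that meets all of them. This bag meets every row or every column, so it cannot be covered by $R/2$ cliques. Hence $f(\sd(G))\ge R/2$.
\end{proof}

\section{Conclusion}
We have extended the link between chordality and facial exposedness, in the necessary direction, to every singularity degree. If all faces of the cone of completable partial matrices can be exposed in $k$ steps, then the graph has a tree decomposition whose bags are covered by $f(k)$ cliques. A H\"older exponent that is valid for all data forces the same structure.

Several questions remain. The graphs $K_{t,t}$ show that $f$ must grow at least linearly, and we do not know whether it can be taken polynomial. We also do not know whether every bag can be made a single clique plus a bounded number of vertices, which would bound $\tw(G)-\omega(G)$ in terms of $k$. Finally, our bad instances realize contractions by coincident points. It would be interesting to decide whether Theorem~\ref{thm:main} still holds when its hypothesis is restricted to instances with positive edge lengths.

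\end{document}
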